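# On the worst-case performance of polynomial policies in two-stage adaptive linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage adaptive linear optimization with $m$ constraints, non-negative costs, and a right hand side that ranges over a compact convex subset of the non-negative orthant. In the worst case, affine policies are known to cost $\Theta(\sqrt m)$ times as much as a fully-adaptable solution. We determine the corresponding factor for polynomial policies of every degree $1\le p\le m$: it is $\Theta(\sqrt{m/p})$. The best policy of degree $p$ costs at most $20\sqrt{m/p}$ times the optimum, whatever the signs of the constraint coefficients. On instances with exponentially many second-stage variables, it can cost at least $\frac17\sqrt{m/p}$ times the optimum. Consequently, for $2\le\alpha\le\sqrt m$, the degree needed to guarantee a factor $\alpha$ is $\Theta(m/\alpha^2)$. The policy behind the upper bound comes from a linear program with $(2m/p)^{O(p)}$ scenarios.

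**Keywords** Robust optimization · Polynomial policies · Approximation guarantees

## 1 Introduction

This paper asks how much is gained in adaptive optimization by raising the degree of a decision rule. We work with the two-stage problem $\Pi_{Adapt}(\mathcal U)$ of Bertsimas and Goyal [6],

$$
\begin{aligned}
z_{Adapt}(\mathcal U)=\min\;& c^Tx+\max_{b\in\mathcal U}d^Ty(b)\\
&Ax+By(b)\ge b,\quad \forall b\in\mathcal U,\\
&x,\;y(b)\ge0 .
\end{aligned}\tag{1}
$$

Here $c\in\mathbb R^{n_1}_+$ and $d\in\mathbb R^{n_2}_+$, the matrices $A\in\mathbb R^{m\times n_1}$ and $B\in\mathbb R^{m\times n_2}$ are arbitrary, and $\mathcal U\subseteq\mathbb R^m_+$ is compact, convex and full-dimensional. These assumptions, and feasibility of (1), are in force throughout. The model contains fractional two-stage set cover and network design, and it is hard to approximate [11].

A *policy of degree $p$* is a solution of (1) in which every coordinate of $y(b)$ is a polynomial in $b$ of total degree at most $p$. Let $z_p(\mathcal U)$ be the infimum of the worst-case costs of such policies. We are interested in

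$$\rho(m,p)=\sup\; z_p(\mathcal U)/z_{Adapt}(\mathcal U),$$

where the supremum is over all instances with $m$ constraints and positive optimal cost. The numbers $n_1$ and $n_2$ are unrestricted.

Policies of degree one are the affine policies of Ben-Tal et al. [4]. Bertsimas and Goyal [6] prove that they are within a factor $3\sqrt m$ of optimal when $A\ge0$, and that they can lose a factor $\Omega(m^{1/2-\delta})$. El Housni and Goyal [9] raise the lower bound to $\Omega(\sqrt m)$. Better guarantees are available under additional structure. Bertsimas and Bidkhori [5] use the geometry of $\mathcal U$. For $B\ge0$, El Housni and Goyal [10] and El Housni et al. [8] obtain bounds that are polylogarithmic in the size of the instance for budget and packing uncertainty sets. For general sets, the piecewise affine policies of Ben-Tal et al. [3] also give $O(\sqrt m)$, and those of Thomä et al. [17] give $2\sqrt m+1$ with no sign condition on the matrices.

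The analysis of polynomial policies is proposed as a research direction at the end of [6]. Bertsimas et al. [7] compute such policies by semidefinite programming and report strong numerical results, and Bampou and Kuhn [1] use them in stochastic programming. We know of no published bound on $\rho(m,p)$ that improves with $p$. The closest result in geometry is due to Barvinok [2]. He approximates a symmetric convex body in $\mathbb R^m$, within a factor $O(\sqrt{m/p})$ for $p\le m$, by a polytope with at most $8\binom{m+p}{p}$ vertices. That theorem provides a list of scenarios. It does not control how the weights that express a point through these scenarios depend on the point, which is what a policy requires.

Our main result is that

$$\frac17\sqrt{\frac mp}\;\le\;\rho(m,p)\;\le\;20\sqrt{\frac mp}\qquad\text{for all }1\le p\le m. \tag{2}$$

The $\Theta(\sqrt m)$ theorem for affine policies is the case $p=1$. In detail, we prove the following for model (1).

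1. **(Upper bound)** For $p\le m$, every instance has a policy of degree $p$ that costs at most $20\sqrt{m/p}$ times the optimum. If the right hand side is a non-negative affine function of $k$ non-negative parameters and $p\le k$, then $m$ can be replaced by $k$.

2. **(Lower bound)** The upper bound is tight up to a constant factor for every $p\le m$. Our instances have $A=0$, a 0–1 matrix $B$, and exponentially many second-stage variables. For fixed $p$ and infinitely many $m$, a gap of order $\sqrt m$ also occurs on instances of polynomial size.

3. **(Low and high degrees)** Quadratic policies achieve the factor $\frac12(1+\sqrt{m+1})$. For $0<\varepsilon\le1$, degree $200\,m\,\varepsilon^{-3/2}$ suffices for the factor $1+\varepsilon$.

The constants in (2) are not optimized, and the upper bound is smaller than the quadratic guarantee only when $p$ is large. Our construction has polynomial size only when $p$ is bounded.

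Section 2 reduces the upper bounds to a statement about $\mathcal U$ alone and treats degrees one and two. Section 3 contains the lower bounds. Section 4 constructs near-optimal policies of degree linear in the dimension. Section 5 applies that construction to randomly sampled coordinates and completes the proof of (2).

We write $\mathbf 1$ for the all-ones vector, $[n]$ for $\{1,\dots,n\}$, and $e$ for the base of the natural logarithm.

## 2 Polynomial covers and policies of degree one and two

We begin with the two lowest degrees, which introduce the tools used later.

**Theorem 1** *Every instance of (1) satisfies*

$$z_1(\mathcal U)\le\sqrt m\cdot z_{Adapt}(\mathcal U),\qquad z_2(\mathcal U)\le\frac{1+\sqrt{m+1}}2\cdot z_{Adapt}(\mathcal U).$$

All our policies are mixtures of finitely many recourse decisions. The next definition adapts the dominating sets of [3, 6, 17] by requiring the mixing weights to be polynomials.

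**Definition 1** A *cover* of $V\subseteq\mathbb R^n_+$ of *degree* $p$ and *mass* $\tau$ consists of finitely many points $v^i\in V$ and real polynomials $\lambda_i$ of degree at most $p$ such that, for all $b\in V$,

$$\lambda_i(b)\ge0\ \ \forall i,\qquad \sum_i\lambda_i(b)\le\tau,\qquad \sum_i\lambda_i(b)\,v^i\ge b.$$

**Lemma 1** *If $\mathcal U$ has a cover of degree $p$ and mass $\tau$, then $z_p(\mathcal U)\le\tau\cdot z_{Adapt}(\mathcal U)$.*

*Proof* Add $\tau-\sum_i\lambda_i$ to one of the weights. Since the points $v^i$ are non-negative, this gives a cover with $\sum_i\lambda_i\equiv\tau$. Consider the linear program

$$\min\{c^Tx+t \mid Ax+By^i\ge v^i,\ \ d^Ty^i\le t,\ \ y^i\ge0\ \ \forall i,\ \ x\ge0\}.\tag{3}$$

It is a relaxation of (1) and is bounded below by zero. It therefore has an optimal solution $(\hat x,\hat y^i,\hat t)$ of value at most $z_{Adapt}(\mathcal U)$. Put $x=\tau\hat x$ and $y(b)=\sum_i\lambda_i(b)\hat y^i$. For $b\in\mathcal U$ we have $y(b)\ge0$ and

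$$Ax+By(b)=\sum_i\lambda_i(b)\,(A\hat x+B\hat y^i)\ge\sum_i\lambda_i(b)\,v^i\ge b.$$

The cost is at most $\tau(c^T\hat x+\hat t)$. ∎

We call $V\subseteq\mathbb R^n_+$ *normalized* if $\mathbf 1\in V$ and $\mathbf 1^Tb\le n$ for all $b\in V$. The following fact is the standard optimality condition for proportional fairness [12].

**Lemma 2** *A compact convex set $V\subseteq\mathbb R^n_+$ that contains a strictly positive vector can be normalized by a positive scaling of the coordinates.*

*Proof* Let $u$ maximize $\prod_jb_j$ over $V$, so that $u>0$. For $b\in V$, the derivative of $\sum_j\ln(u_j+t(b_j-u_j))$ at $t=0$ is non-positive. This says that $\sum_jb_j/u_j\le n$. Now divide coordinate $j$ by $u_j$. ∎

Such a scaling maps covers to covers of the same degree and mass. Lemma 2 applies to $\mathcal U$ and to all its coordinate projections, because $\mathcal U$ has an interior point.

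*Proof of Theorem 1* For degree one, assume that $\mathcal U$ is normalized. As in [6], let $\beta^j$ maximize the $j$th coordinate over $\mathcal U$. Give $\beta^j$ the weight $b_j/(2\sqrt m)$, and give $\mathbf 1$ the weight $\sqrt m/2$. The weights sum to at most $\sqrt m$. Coordinate $j$ of the weighted sum is at least $b_j^2/(2\sqrt m)+\sqrt m/2\ge b_j$. This is a cover of degree one and mass $\sqrt m$.

For degree two, let $\psi(b)=(1,b)\in\mathbb R^{m+1}$. By the theorem of Kiefer and Wolfowitz [13], there are finitely many points $v^i\in\mathcal U$ and probabilities $\pi_i$ such that $M=\sum_i\pi_i\psi(v^i)\psi(v^i)^T$ is invertible and $\psi(b)^TM^{-1}\psi(b)\le m+1$ on $\mathcal U$. The affine functions $K_i(b)=\psi(v^i)^TM^{-1}\psi(b)$ then satisfy, on $\mathcal U$,

$$\sum_i\pi_iK_i(b)=1,\qquad\sum_i\pi_iK_i(b)\,v^i=b,\qquad\sum_i\pi_iK_i(b)^2\le m+1.$$

Let $r=\sqrt{m+1}$ and $\lambda_i=\pi_i(r+K_i)^2/(4r)$. Then $\lambda_i\ge\max\{0,\pi_iK_i\}$, so $\sum_i\lambda_i(b)v^i\ge b$. Moreover, $\sum_i\lambda_i(b)\le(2r^2+2r)/(4r)=(1+r)/2$. Both claims now follow from Lemma 1. ∎

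## 3 A large gap example for polynomial policies

In this section we prove the left inequality of (2). It is trivial when $m\le49p$, since $\rho(m,p)\ge1$. So suppose that $a=\sqrt{m/p}>7$, and let

$$q=\lceil2a\rceil+1,\qquad k=\lfloor m/q\rfloor.$$

Since $q\le2a+2$ and $a>7$,

$$k\ge p\left(\frac{a^2}{2a+2}-1\right)\ge0.29\,pa>p.\tag{4}$$

Index $kq$ of the rows by pairs $(i,j)\in[k]\times[q]$, and call the remaining rows *spare*. For $w\in[q]^k$, let $b^w\in\{0,1\}^m$ have ones exactly in the rows $(i,w_i)$, $i\in[k]$, and in the spare rows. Our instance is

$$
\begin{gathered}
A=0,\quad c=0,\quad d=\mathbf 1,\quad B=\big[\,b^w\,\big]_{w\in[q]^k},\\
\mathcal U=\Big\{b\in[0,1]^m \;\Big|\; \sum_{j=1}^qb_{ij}\le1\ \ \forall i\in[k]\Big\}.
\end{gathered}\tag{5}
$$

**Theorem 2** *For $m>49p$, the instance (5) satisfies $z_p(\mathcal U)\ge\frac17\sqrt{m/p}\cdot z_{Adapt}(\mathcal U)$.*

The idea is that an efficient policy must put its weight on columns that overlap the realized scenario heavily. A non-negative polynomial of low degree cannot concentrate on such columns. We first compute the fully-adaptable cost.

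**Lemma 3** *For the instance (5), $z_{Adapt}(\mathcal U)=1$.*

*Proof* Given $b\in\mathcal U$, choose $b'\ge b$ with $\sum_jb'_{ij}=1$ for all $i$ and with ones in the spare rows. Then $y_w=\prod_ib'_{i,w_i}$ has cost one and satisfies $By=b'$. Conversely, covering any $b^w$ costs at least one, because the entries of $B$ are at most one. ∎

Let $W$ be uniformly distributed on $[q]^k$, and let $X_w=|\{i: W_i=w_i\}|$. Each $X_w$ is binomial with parameters $k$ and $1/q$. The next lemma is the symmetrization argument of Minsky and Papert [14].

**Lemma 4** *Let $f$ be a polynomial in $b$ of degree at most $p$, and fix $w$. There is a univariate polynomial $F$ of degree at most $p$ with $F(t)=\mathbb E[f(b^W)\mid X_w=t]$ for $t=0,\dots,k$.*

*Proof* Each monomial of $f(b^W)$ depends on at most $p$ of the variables $W_i$. Let $Z_i$ be the indicator of $W_i=w_i$. Given $Z$, the $W_i$ are independent, and the law of $W_i$ depends only on $Z_i$. Hence $\mathbb E[f(b^W)\mid Z]$ is a multilinear polynomial in $Z$ of degree at most $p$. Finally, $\mathbb E[\prod_{i\in I}Z_i\mid X_w=t]=\binom t{|I|}/\binom k{|I|}$ has degree $|I|$ in $t$. ∎

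**Lemma 5** *Let $X$ be binomial with parameters $k>p$ and $1/q$, and let $\mu=k/(q-1)$. If $F$ has degree at most $p$ and is non-negative on $\{0,\dots,k\}$, then*

$$\mathbb E[XF(X)]\le\left(p+2e\mu+\tfrac15\right)\mathbb E[F(X)].$$

*Proof* Write $P_t=\mathbb P(X=t)$. For an integer $t$ with $p<t\le k$, Lagrange interpolation at $0,\dots,p$ gives

$$F(t)=\sum_{i=0}^p(-1)^{p-i}\binom ti\binom{t-i-1}{p-i}F(i)\le\sum_{i=0}^p\binom ti2^{t-i-1}F(i).$$

We also have

$$P_t\binom ti=P_i\binom{k-i}{t-i}(q-1)^{-(t-i)}\le P_i\,\frac{\mu^{t-i}}{(t-i)!}.$$

Let $t_0=p+2e\mu$. If $i\le p$ and $r=t-i$, then $t-t_0\le r-2e\mu\le e^{r-2e\mu-1}$. Combining the three bounds,

$$\sum_{t>t_0}(t-t_0)P_tF(t)\le\sum_{i=0}^pP_iF(i)\cdot\frac{e^{-2e\mu-1}}2\sum_{r\ge0}\frac{(2e\mu)^r}{r!}\le\frac1{2e}\,\mathbb E[F(X)].$$

The left side is at least $\mathbb E[(X-t_0)F(X)]$, and $1/(2e)<1/5$. ∎

*Proof of Theorem 2* Let $y$ be a feasible policy of degree $p$ with worst-case cost $\tau$. Adding the constraints $(i,W_i)$, $i\in[k]$, in the scenario $b^W$ gives

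$$\sum_wX_w\,y_w(b^W)\ge k.\tag{6}$$

Let $F_w$ be the polynomial that Lemma 4 associates with $y_w$ and $w$. It is non-negative on $\{0,\dots,k\}$, because $y_w\ge0$ on $\mathcal U$. Put $\Lambda=p+2e\mu+\frac15$. Taking expectations in (6) and applying Lemma 5,

$$k\le\sum_w\mathbb E[X_wF_w(X_w)]\le\Lambda\sum_w\mathbb E[F_w(X_w)]=\Lambda\,\mathbb E\Big[\sum_wy_w(b^W)\Big]\le\Lambda\tau.$$

By (4) and $q-1\ge2a$,

$$\frac1\tau\le\frac{p+1/5}k+\frac{2e}{q-1}\le\frac{1.2}{0.29\,a}+\frac ea<\frac7a.$$

The theorem follows from Lemma 3. ∎

The proof applies to a wider class of policies. Suppose that $y(b)=P(b)/Q(b)$, where $Q$ is any positive scalar function and each coordinate of $P$ is a sum of functions of at most $p$ coordinates of $b$. Lemma 4 holds for such sums, and the same argument gives $k\,\mathbb E[Q(b^W)]\le\Lambda\tau\,\mathbb E[Q(b^W)]$. So the bound also holds for these policies. With $p=1$, they include the piecewise affine policies of [17].

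### 3.1 Instances of polynomial size for fixed degree

The instance (5) has $q^k$ columns. Keeping only the words of a Reed–Solomon code reduces the size, at the price of a weaker dependence on $p$.

**Proposition 1** *Let $q\ge2p+2$ be prime and let $m=q^2$. There is an instance with $n_2=m^{p+1}$, in which $\mathcal U$ has at most $m^{p+1}+m+1$ extreme points and $z_p(\mathcal U)\ge\frac{\sqrt m}{2p+2}\,z_{Adapt}(\mathcal U)$.*

*Proof* Take $k=q$ and identify $[q]$ with the field $\mathbb F_q$. Let $\mathcal C\subseteq[q]^q$ consist of the value vectors of the $q^{2p+2}$ polynomials of degree at most $2p+1$. Two distinct words of $\mathcal C$ agree in at most $2p+1$ positions. Let $A,c,d$ be as in (5), and let $B$ have the columns $b^w$, $w\in\mathcal C$. Let $\mathcal U$ be the convex hull of these columns, the unit vectors and the origin. Each of these points is dominated by a column, and as in Lemma 3 we get $z_{Adapt}(\mathcal U)=1$.

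Let $y$ be a feasible policy of degree $p$ and cost $\tau$. The matrix $Y=(y_w(b^{w'}))_{w,w'\in\mathcal C}$ is non-negative with column sums at most $\tau$, so its eigenvalues have modulus at most $\tau$. Its rank is at most $\binom{m+p}p\le(m+1)^p\le2m^p\le q^{2p+1}$. Hence its trace is at most $q^{2p+1}\tau$, and some $w$ has $y_w(b^w)\le\tau/q$. Adding the $q$ constraints $(i,w_i)$ in the scenario $b^w$ gives

$$q\le q\,y_w(b^w)+(2p+1)\tau\le(2p+2)\tau.\qquad∎$$

## 4 Near-optimality of policies of degree linear in $m$

By Theorem 2, a constant factor requires degree $\Omega(m)$. We now show that degree $O(m)$ is enough.

**Theorem 3** *If $0<\varepsilon\le1$ and $p\ge200\,m\,\varepsilon^{-3/2}$, then every instance of (1) satisfies $z_p(\mathcal U)\le(1+\varepsilon)\,z_{Adapt}(\mathcal U)$.*

We prove a version with free parameters, which is also the main ingredient of Sect. 5.

**Proposition 2** *Let $V\subseteq\mathbb R^n_+$ be compact and convex, and suppose that it contains a strictly positive vector. Let $\sigma>0$ and $\delta,\eta\in(0,1)$, and put*

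$$T=\frac{3\pi n}{2\sigma\sqrt\delta},\qquad D=\lfloor eT+\ln(1/\eta)\rfloor.$$

*Then $V$ has a cover of degree $D$ and mass*

$$\frac{(1+\sigma)^2(1+\eta)^2}{(1-\delta)(1-\eta)^2}.$$

By Lemma 2, we may assume that $V$ is normalized. For $b\in V$, the point $\zeta=(\sqrt{b_1},\dots,\sqrt{b_n})$ then lies in the Euclidean ball of radius $\sqrt n$. The plan is to locate $\zeta$ to constant accuracy in all coordinates at once. We place a bump on a small cube around $\zeta$ and replace its translation by a polynomial in $\zeta$.

Squared eigenfunctions are the classical kernels in the multivariate Jackson theorems of Newman and Shapiro [15] and Yudin [18]. We truncate the total degree, and not the degree in each coordinate, in order to avoid a logarithmic loss. This idea appears in Sherstov's work on robust polynomials [16].

Let $h=\sigma/3$. For $\ell\in\mathbb Z^n_+$, define

$$
\begin{aligned}
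C_\ell&=\{\xi\in\mathbb R^n\mid \ell_jh\le|\xi_j|<(\ell_j+1)h\ \ \forall j\},\\
V_\ell&=\{b\in V\mid(\ell_j-1)h\le\sqrt{b_j}\le(\ell_j+2)h\ \ \forall j\}.
\end{aligned}
$$

The sets $C_\ell$ partition $\mathbb R^n$. The set $L=\{\ell\mid V_\ell\ne\emptyset\}$ is finite, because $V$ is bounded. We first show that one scenario nearly dominates all of $V_\ell$.

**Lemma 6** *For each $\ell\in L$ there is a point $v^\ell\in V$ such that $b\le(1+\sigma)^2v^\ell$ for all $b\in V_\ell$.*

*Proof* Pick $b'\in V_\ell$ and let $v^\ell=(b'+\sigma\mathbf 1)/(1+\sigma)$, which lies in $V$ by convexity. For $b\in V_\ell$ we have $\sqrt{b_j}\le\sqrt{b'_j}+\sigma$. By the Cauchy–Schwarz inequality, $b_j\le(1+\sigma)(b'_j+\sigma)=(1+\sigma)^2v^\ell_j$. ∎

Next we construct weights that concentrate on the indices $\ell$ with $b\in V_\ell$.

**Lemma 7** *There are a number $\theta\in[1-\delta,1]$ and polynomials $\nu_\ell$, $\ell\in L$, of degree at most $D$, such that for all $b\in V$,*

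$$\nu_\ell(b)\ge0,\qquad\sum_{\ell\in L}\nu_\ell(b)\le(1+\eta)^2\theta,\qquad\sum_{\ell:\,b\in V_\ell}\nu_\ell(b)\ge(1-\eta)^2\theta^2.$$

*Proof* Define

$$f(\xi)=\prod_{j=1}^nh^{-1/2}\cos\frac{\pi\xi_j}{2h}\quad\text{for }\xi\in[-h,h]^n,$$

and $f=0$ elsewhere. This function is Lipschitz, with $\int f^2=1$ and $\int\|\nabla f\|^2=n\pi^2/(4h^2)$. Let $\hat f(\omega)=(2\pi)^{-n/2}\int f(\xi)e^{-\mathrm i\omega^T\xi}\,d\xi$ be its Fourier transform. Put

$$R=\frac T{\sqrt n},\qquad\theta=\int_{\|\omega\|\le R}|\hat f(\omega)|^2\,d\omega.$$

Plancherel's theorem and Markov's inequality give $0\le1-\theta\le n\pi^2/(4h^2R^2)=\delta$.

Let $G$ be the Taylor polynomial of degree $D$ of $t\mapsto e^{-\mathrm it}$ at zero. For real $|t|\le T$,

$$|G(t)-e^{-\mathrm it}|\le\frac{T^{D+1}}{(D+1)!}\le\Big(\frac{eT}{D+1}\Big)^{D+1}\le e^{eT-(D+1)}\le\eta,\tag{7}$$

where the third inequality uses $u\le e^{u-1}$. For $\zeta\in\mathbb R^n$, define $\phi_\zeta\in L^2(\mathbb R^n)$ through its Fourier transform,

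$$\hat\phi_\zeta(\omega)=\begin{cases}G(\omega^T\zeta)\,\hat f(\omega),&\|\omega\|\le R,\\0,&\text{otherwise,}\end{cases}$$

and let $N_\ell(\zeta)=\int_{C_\ell}|\phi_\zeta(\xi)|^2\,d\xi$.

*Claim 1. There is a polynomial $\nu_\ell$ of degree at most $D$ with $N_\ell(\zeta)=\nu_\ell(\zeta_1^2,\dots,\zeta_n^2)$.*

Expanding $G(\omega^T\zeta)$ shows that $\phi_\zeta$ is a polynomial in $\zeta$ of degree at most $D$ with coefficients in $L^2(\mathbb R^n)$. So $N_\ell$ is a real polynomial of degree at most $2D$. Let $E$ be a diagonal matrix with diagonal entries $\pm1$. The function $\hat f$ and the ball $\|\omega\|\le R$ are invariant under $E$, and hence $\phi_{E\zeta}(E\xi)=\phi_\zeta(\xi)$. The cell $C_\ell$ is invariant as well, so $N_\ell(E\zeta)=N_\ell(\zeta)$. Thus $N_\ell$ is even in each variable, which proves the claim.

Now fix $b\in V$ and let $\zeta_j=\sqrt{b_j}$. Then $\nu_\ell(b)=N_\ell(\zeta)\ge0$. Since $\|\zeta\|\le\sqrt n$, we have $|\omega^T\zeta|\le T$ whenever $\|\omega\|\le R$. By (7) and Plancherel's theorem,

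$$\sum_{\ell\in L}\nu_\ell(b)\le\|\phi_\zeta\|_2^2\le(1+\eta)^2\theta.$$

*Claim 2. The integral of $|\phi_\zeta|^2$ over the cube $\zeta+[-h,h]^n$ is at least $(1-\eta)^2\theta^2$.*

The translate $f_\zeta=f(\cdot-\zeta)$ has Fourier transform $e^{-\mathrm i\omega^T\zeta}\hat f(\omega)$. By (7),

$$\operatorname{Re}\langle\phi_\zeta,f_\zeta\rangle=\int_{\|\omega\|\le R}\operatorname{Re}\big(G(\omega^T\zeta)\,e^{\mathrm i\omega^T\zeta}\big)\,|\hat f(\omega)|^2\,d\omega\ge(1-\eta)\theta.$$

Since $f_\zeta$ has norm one and vanishes outside the cube, the claim follows from the Cauchy–Schwarz inequality.

Finally, suppose that a point $\xi$ of this cube lies in $C_\ell$. Then $\big||\xi_j|-\zeta_j\big|\le h$ for all $j$, so $b\in V_\ell$. The cube is therefore contained in the union of the cells $C_\ell$ with $b\in V_\ell$. Claim 2 now gives the last inequality of the lemma. ∎

*Proof of Proposition 2* Use the points $v^\ell$ of Lemma 6 with the weights

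$$\lambda_\ell=\frac{(1+\sigma)^2}{(1-\eta)^2\theta^2}\,\nu_\ell,\qquad\ell\in L.$$

By Lemma 7, these are non-negative on $V$, and their sum is at most $(1+\sigma)^2(1+\eta)^2/((1-\eta)^2\theta)$, where $\theta\ge1-\delta$. For $b\in V$, Lemmas 6 and 7 give

$$\sum_{\ell\in L}\lambda_\ell(b)\,v^\ell\ge\sum_{\ell:\,b\in V_\ell}\frac{\nu_\ell(b)}{(1-\eta)^2\theta^2}\,b\ge b.\qquad∎$$

*Proof of Theorem 3* Apply Proposition 2 to $\mathcal U$ with $\sigma=\delta=\varepsilon/6$ and $\eta=\varepsilon/30$. The degree is at most $189\,m\,\varepsilon^{-3/2}+\ln(30/\varepsilon)\le200\,m\,\varepsilon^{-3/2}$. The logarithm of the mass is at most

$$2\sigma+\frac\delta{1-\delta}+\frac{4\eta}{1-\eta}\le\Big(\frac13+\frac15+\frac4{29}\Big)\varepsilon<\varepsilon\ln2\le\ln(1+\varepsilon).$$

Lemma 1 completes the proof. ∎

## 5 Performance guarantee for policies of degree $p\le m$

We now prove the right inequality of (2).

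**Theorem 4** *For $1\le p\le m$, the set $\mathcal U$ has a cover of degree $p$ and mass $20\sqrt{m/p}$. Hence every instance of (1) satisfies*

$$z_p(\mathcal U)\le20\sqrt{m/p}\cdot z_{Adapt}(\mathcal U).$$

Degree $p$ is enough to apply Proposition 2 to about $p$ coordinates. We choose these coordinates at random, with probabilities proportional to the normalized right hand side. The sampling probabilities are then themselves polynomials in $b$. Large coordinates are sampled often enough to be covered in this way, and a static solution covers the small ones. The split into an adaptive part and a static part goes back to [6].

For $S\subseteq[m]$, let $b_S$ and $\mathcal U_S$ denote the projections of $b$ and $\mathcal U$ onto the coordinates in $S$.

**Lemma 8** *Let $s\ge1$ be an integer. Suppose that $\mathcal U_S$ has a cover of degree $D$ and mass $\kappa$ whenever $1\le|S|\le s$. Then $\mathcal U$ has a cover of degree $s+D$ and mass $\kappa+\sqrt{\kappa m/s}$.*

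*Proof* Assume that $\mathcal U$ is normalized. Given $b\in\mathcal U$, make $s$ independent draws from $\{0,1,\dots,m\}$. Each draw equals $j\in[m]$ with probability $b_j/m$ and equals $0$ with probability $1-\mathbf 1^Tb/m$. Let $\pi_S(b)$ be the probability that the set of non-zero values drawn is exactly $S$.

Each $\pi_S$ is a sum of products of $s$ affine functions, and so is a polynomial of degree at most $s$. On $\mathcal U$, these polynomials are non-negative and sum to one. Put $a=m/s$. Since $(1-t)^s\le1/(1+st)$ for $t\in[0,1]$,

$$\sum_{S\ni j}\pi_S(b)=1-\Big(1-\frac{b_j}m\Big)^s\ge\frac{b_j}{b_j+a}.\tag{8}$$

For $1\le|S|\le s$, let $\lambda^S_i$ be the weights of the given cover of $\mathcal U_S$. Lift its points to points $v^{S,i}\in\mathcal U$. Let $g=\frac12\sqrt{a/\kappa}$, and assign

$$\text{weight }\ (1+g)\,\pi_S(b)\,\lambda^S_i(b_S)\ \text{ to }v^{S,i},\qquad\text{weight }\ \frac a{4g}\ \text{ to }\mathbf 1.$$

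These weights have degree at most $s+D$ and are non-negative on $\mathcal U$. Their sum is at most $(1+g)\kappa+a/(4g)=\kappa+\sqrt{\kappa a}$.

It remains to check that the weighted sum dominates $b$. Fix $j$. The sum $\sum_i\lambda^S_i(b_S)\,v^{S,i}_j$ is at least $b_j$ if $j\in S$, and it is non-negative otherwise. By (8), coordinate $j$ of the weighted sum is at least $(1+g)b_j^2/(b_j+a)+a/(4g)$. This is at least $b_j$, because

$$b_j-\frac{(1+g)b_j^2}{b_j+a}=\frac{ab_j-gb_j^2}{b_j+a}\le\frac{a^2/(4g)}{b_j+a}\le\frac a{4g}.\qquad∎$$

*Proof of Theorem 4* If $p\le400$, the cover of degree one from Sect. 2 has mass $\sqrt m\le20\sqrt{m/p}$. So assume that $p>400$, and let $s=\lfloor(p-5)/23.2\rfloor$. Then $p/25\le s\le p/23$.

Apply Proposition 2 to each $\mathcal U_S$ with $1\le|S|\le s$, taking $\sigma=1$, $\delta=1/3$ and $\eta=e^{-5}$. The proposition normalizes each projection separately, so the degree depends on $|S|$ and not on $m$. The degree is at most

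$$\frac{3\sqrt3\,\pi e}2\,|S|+5\le22.2\,s+5,$$

and the mass is $6(1+e^{-5})^2/(1-e^{-5})^2\le6.25$. By Lemma 8, $\mathcal U$ has a cover of degree at most $23.2\,s+5\le p$ and mass

$$6.25+\sqrt{6.25\,m/s}\le6.25+12.5\sqrt{m/p}\le20\sqrt{m/p},$$

where the last step uses $p\le m$. The bound on $z_p(\mathcal U)$ follows from Lemma 1. ∎

Theorems 2 and 4 together prove (2). They also determine the degree required for a prescribed guarantee.

**Corollary 1** *For $2\le\alpha\le\sqrt m$, the least $p$ with $\rho(m,p)\le\alpha$ is $\Theta(m/\alpha^2)$, with absolute implied constants.*

*Proof* By (2), any such $p$ is at least $m/(49\alpha^2)$. If $\alpha\ge20$, then $p=\lceil400m/\alpha^2\rceil$ suffices by Theorem 4. If $2\le\alpha<20$, then $p=200m$ suffices by Theorem 3. ∎

### 5.1 Performance bound with $k$ uncertain parameters

Suppose that the right hand side of (1) is $b^0+H\xi$, where $b^0\in\mathbb R^m_+$ and $H\in\mathbb R^{m\times k}_+$. Let $\xi$ range over a compact, convex and full-dimensional set $\Xi\subseteq\mathbb R^k_+$. Policies are now polynomials in $\xi$, and we write $z_p(\Xi)$ and $z_{Adapt}(\Xi)$ for the two optimal costs. This includes the model of [6, Sect. 5.1], in which only $k$ rows are uncertain. The matrices $A$ and $B$ remain arbitrary.

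**Theorem 5** *In this model, $z_p(\Xi)\le20\sqrt{k/p}\cdot z_{Adapt}(\Xi)$ for all $1\le p\le k$.*

*Proof* By Theorem 4, $\Xi$ has a cover $(v^i,\lambda_i)$ of degree $p$ and mass $\tau=20\sqrt{k/p}\ge1$. As in Lemma 1, we may assume that $\sum_i\lambda_i\equiv\tau$. For $\xi\in\Xi$,

$$\sum_i\lambda_i(\xi)\,(b^0+Hv^i)\ge\tau b^0+H\xi\ge b^0+H\xi.$$

Now repeat the proof of Lemma 1 with the scenarios $b^0+Hv^i$. ∎

### 5.2 Constructing the policy

The policy of Theorem 4 does not require an optimal fully-adaptable solution, nor any optimization over non-negative polynomials. Its scenarios and weights depend only on $\mathcal U$. The data $A,B,c,d$ enter only through the linear program (3).

For $p\le400$, that program has $m+1$ scenarios. For $p>400$, consider a set $S$ of size $n\le s$. We have $h=1/3$, and $\sum_j\sqrt{b_j}\le n$ on the normalized projection. So every $\ell\in L$ satisfies $\sum_j\ell_j\le4n$, and $|L|\le\binom{5n}n\le(5e)^n$. The total number of scenarios is therefore at most

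$$\sum_{n=0}^s\binom mn(5e)^n\le\Big(\frac{5e^2m}s\Big)^s\le\Big(\frac{1000\,m}p\Big)^{p/23}.$$

This is of the same form as the number of vertices in [2]. Each scenario is obtained from convex problems over $\mathcal U$: maximizing $\sum_{j\in S}\ln b_j$, and finding a point of $\mathcal U$ in a box. The weights are the explicit integrals of Lemma 7 multiplied by the sampling probabilities of Lemma 8. We do not analyze the bit complexity of these steps.

## 6 Conclusions

For the two-stage problem (1), the worst-case ratio of polynomial policies of degree $p\le m$ is $\Theta(\sqrt{m/p})$. The $\sqrt m$ gap of affine policies thus persists, up to a constant factor, at every fixed degree. It shrinks as the square root of the degree and becomes a constant when the degree is proportional to $m$.

Several questions remain open. The two constants in (2) are far apart, and we do not claim that the exponent $3/2$ in Theorem 3 is optimal. Our tight examples have exponentially many second-stage variables, while the smaller instances of Proposition 1 give only a gap of order $\sqrt m/p$. It would be interesting to determine the ratio when $n_2$ is polynomial in $m$ and $p$ grows. It would also be useful to know whether the semidefinite hierarchy of [7] attains the guarantee of Theorem 4 at level $O(p)$.
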